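\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\dnot}{\mathit{not}\ }
\newcommand{\At}{\mathit{At}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\Hyps}{\mathit{Hyps}}
\newcommand{\red}{\mathit{red}}
\newcommand{\MH}{\mathit{MH}}
\newcommand{\MHa}{\mathit{MH}_{\mathrm{all}}}
\newcommand{\MHi}{\mathit{MH}_{\mathrm{it}}}

\title{No 2-valued semantics combines model existence, minimal hypotheses and cumulativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Minimal Hypotheses (MH) semantics of Pinto and Pereira was designed to extend the Stable Models semantics with model existence, relevance and cumulativity. Abrantes and Pereira later found that it lacks the last two properties. We determine how far it can be repaired. We consider all semantics that give each finite ground normal logic program a non-empty set of classical models. No such semantics is cumulative if its models come from minimal sets of hypotheses, whichever atoms are assumable and whichever of the resulting models are kept. On programs with $n\ge4$ atoms, cumulativity forces some model to have $\lfloor n/2\rfloor-1$ redundant hypotheses, and this is exact for even $n$. Cumulativity and relevance together force $n-3$. If only default negated atoms are assumable, as in MH, minimality excludes even Cut alone and Cautious Monotony alone: every map that sends each subset of a finite vocabulary to a superset occurs as a consequence operator on that vocabulary. If all atoms are assumable, either half of cumulativity can be had, along with minimal hypotheses, relevance and all stable models.
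\end{abstract}

\section{Background}

All programs in this paper are finite and ground, and have no integrity constraints.

\begin{definition}[Normal logic program]
A \emph{program} $P$ is a finite set of rules
\[ h\leftarrow b_1,\dots,b_p,\dnot c_1,\dots,\dnot c_q \qquad (p,q\ge0), \]
where $h$, the $b_i$ and the $c_j$ are atoms. $\At(P)$ is the set of atoms occurring in $P$. A set $M$ of atoms is a \emph{model} of $P$ iff it contains the head of every rule whose body is true in $M$. Such a rule \emph{supports} its head in $M$.
\end{definition}

For a set $A$ of atoms, $P\cup A$ is $P$ with the members of $A$ added as facts. In a rule body, $A$ abbreviates the list of its members and $\dnot A$ the list of their default negations. A rule whose body contains the negation of its own head supports nothing in any model.

\begin{definition}[Layering and relevant part]
A set $Y\subseteq\At(P)$ is \emph{closed} iff it contains all atoms of every rule with head in $Y$. We write $P_Y$ for the set of those rules, and $\Rel_P(a)$ for $P_Y$ when $Y$ is the least closed set containing $a$. A \emph{layering} of $P$ is a partition $L_1,\dots,L_m$ of $\At(P)$ such that each $L_1\cup\dots\cup L_j$ is closed.

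The program $P[L,M]$ is obtained from the rules with head in $L$ by evaluating in $M$ the literals over atoms outside $L$: rules with a false such literal are deleted, and true such literals are removed.
\end{definition}

The strongly connected components of the atom dependency graph, suitably ordered, form a layering. Adding atoms of $P$ as facts changes neither the closed sets nor the components.

We use the following published facts about stable models \cite{GL} and the Well-Founded Model (WFM) \cite{VRS}. A WFM is \emph{total} iff it leaves no atom undefined. We then identify it with its set of true atoms.

\begin{description}
\item[(F1)] If the body of a rule is true in the WFM, so is its head. If every rule with head in a set $Y$ has a body literal false in the WFM or a positive body atom in $Y$, then all atoms of $Y$ are false in the WFM \cite{VRS}.
\item[(F2)] A total WFM is the unique stable model \cite{VRS}. A stable model $M$ of $P$ is a minimal model, each of its atoms is supported, and it is a stable model of $P\cup A$ for every $A\subseteq M$ \cite{GL,Turner}.
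\item[(F3)] Adding as facts atoms that are true in the WFM leaves the WFM unchanged \cite{DixI}.
\item[(F4)] Given a layering, a set $M\subseteq\At(P)$ is a stable model of $P$ iff each $M\cap L_j$ is a stable model of $P[L_j,M]$ \cite{LT}. The same holds with ``total WFM'' in place of ``stable model'' \cite{DixII,VGD}.
\end{description}

\begin{definition}[Sufficient and minimal hypotheses]
A finite set $H$ of atoms \emph{generates} $M$ in $P$ iff the WFM of $P\cup H$ is total and equal to $M$. It is \emph{sufficient} iff it generates some $M$. A sufficient set is \emph{minimal} iff it has no sufficient proper subset, and \emph{weakly minimal} iff it has no non-empty sufficient proper subset. We write $\MHa(P)$ for the set of models generated by minimal sufficient sets.
\end{definition}

Minimal sufficient sets lie within $\At(P)$, since a fact about any other atom has no effect on $P$. The two kinds of minimality agree unless $\emptyset$ is sufficient.

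\begin{definition}[MH model, after \cite{PP}]
$\Hyps(P)$ is the set of atoms that occur default negated in the layered remainder of $P$. The set $\MH(P)$ consists of the models generated by weakly minimal sufficient subsets of $\Hyps(P)$.
\end{definition}

The layered remainder is a variant of the remainder of \cite{BDFZ}. It results from exhaustively applying transformations about which we need only the following. \emph{Positive reduction} removes a literal $\dnot b$ when $b$ heads no rule. \emph{Layered negative reduction} deletes certain rules containing $\dnot b$ when $b$ is a fact. \emph{Success} removes positive body atoms that are facts. \emph{Failure} and \emph{loop detection} delete only rules that have a positive body atom.

\section{Motivation}

Pinto and Pereira \cite{PP} give a meaning to programs without stable models by assuming a minimal set of atoms. They want the resulting semantics to be cumulative, so that a proved atom can be stored as a fact, and relevant, so that queries can be answered top-down. Both properties are stated as theorems in \cite{PP}, but Abrantes and Pereira \cite{AP} showed that both fail for MH and for two of its variants. Does the fault lie in the details of these definitions, or in the principle of minimizing hypotheses? The next example shows that it lies in the principle.

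\begin{example}[A tour around a lake]\label{ex:lake}
Four towns $x_0,\dots,x_3$ lie around a lake. A tour that visits two consecutive towns goes on to the next one, unless it visits the remaining town. No two towns may both be left out. With indices modulo $4$, the program is
\begin{align*}
x_{i+2}&\leftarrow x_i,\ x_{i+1},\ \dnot x_{i+3}\\
x_i&\leftarrow \dnot x_i,\ \dnot x_{i+1}\\
x_i&\leftarrow \dnot x_i,\ \dnot x_{i+2}
\end{align*}
Lemma~\ref{lem:lake} will confirm that $\{x_i,x_{i+1}\}$ generates $\{x_i,x_{i+1},x_{i+2}\}$, and that every sufficient set contains such a pair.

Add the fact $x_0$. The minimal sets of hypotheses are $\{x_1\}$ and $\{x_3\}$, and both of their models contain $x_1$. So $x_1$ is a consequence, whichever of these models we keep. Once $x_1$ is stored, no hypothesis is needed and the only model is $\{x_0,x_1,x_2\}$. If storing a consequence is to change nothing, the consequences of $x_0$ must therefore be exactly $\{x_0,x_1,x_2\}$. By symmetry, those of $x_2$ must be exactly $\{x_2,x_3,x_0\}$. Each of $x_0$ and $x_2$ now follows from the other, so the consequences of the two facts together must equal both sets.
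\end{example}

\subsection{Desirable Formal Properties}

We build model existence into the notion of a semantics, and assume nothing about how its models are defined or computed.

\begin{definition}[Semantics]
A \emph{semantics} $S$ assigns to every program $P$ a non-empty set $S(P)$ of models of $P$ contained in $\At(P)$. Its \emph{consequences} are $\Cn_S(P)=\bigcap S(P)$. It is \emph{conservative} iff $S(P)$ always contains all stable models of $P$.
\end{definition}

\begin{definition}[Relevance and Cumulativity, after \cite{DixI,DixII}]
A semantics $S$ is \emph{relevant} iff, for all $P$ and $a\in\At(P)$,
\[ a\in\Cn_S(P)\iff a\in\Cn_S(\Rel_P(a)). \]
It satisfies \emph{Cut} iff $\Cn_S(P\cup B)\subseteq\Cn_S(P)$ whenever $B\subseteq\Cn_S(P)$. It satisfies \emph{Cautious Monotony} iff $\Cn_S(P)\subseteq\Cn_S(P\cup B)$ whenever $B\subseteq\Cn_S(P)$. It is \emph{cumulative} iff it satisfies both.
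\end{definition}

Cumulativity is stated in \cite{PP} for a single atom. That form is equivalent, as the atoms of $B$ can be added one at a time.

\subsection{Possible Repairs}

Example~\ref{ex:lake} leaves two ways forward. We can ask for less than minimality, or for less than cumulativity.

\paragraph{\bf Relaxing minimality.}
A few superfluous hypotheses might be an acceptable price. We count them in the way most favourable to the model.

\begin{definition}[Redundancy]
The \emph{redundancy} of a model $M$ of $P$ is
\[ \red_P(M)=\min_{H\text{ generates }M}\ \max\{\,|H\setminus H'| : H'\subseteq H\text{ is sufficient}\,\}. \]
We write $\rho_S(n)$ for the largest $\red_P(M)$ with $|\At(P)|\le n$ and $M\in S(P)$.
\end{definition}

Every model generates itself (Lemma~\ref{lem:basic}), so redundancy is well defined and $\rho_S(n)\le n$. The models of redundancy $0$ are those in $\MHa(P)$. For $n\ge4$ we show that every cumulative semantics has $\rho_S(n)\ge\lfloor n/2\rfloor-1$, and that a cumulative conservative one has $\rho_S(n)\le\lceil n/2\rceil-1$ (Theorems~\ref{th:lower} and~\ref{th:upper}). A semantics that is both cumulative and relevant has $\rho_S(n)\ge n-3$ (Theorem~\ref{th:rel}).

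\paragraph{\bf Relaxing cumulativity.}
Cut alone ensures that stored consequences create no new conclusions. Cautious Monotony alone ensures that they destroy none. Whether these are compatible with minimal hypotheses depends on which atoms are assumable. With default negated atoms only, neither is (Corollary~\ref{cor:neg}). With all atoms, each is, even in a relevant and conservative semantics (Theorem~\ref{th:halves}).

\section{Generating Sets}

\begin{lemma}[Basic properties of generation]\label{lem:basic}
Let $P$ be a program.
\begin{enumerate}
\item[(a)] If $H$ generates $M$ and $H\subseteq G\subseteq M$, then $G$ generates $M$.
\item[(b)] Let $G\subseteq M$ be finite. Suppose that each rule with head outside $M$ has a positive body atom outside $M$ or a negated atom in $G$. Suppose also that each atom of $M\setminus G$ heads a rule whose positive body atoms are in $G$ and whose negated atoms are outside $M$. Then $G$ generates $M$. In particular, every finite model generates itself.
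\item[(c)] Every sufficient subset of a stable model $M$ generates $M$.
\item[(d)] $\MHa$ is a conservative semantics.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is (F3) applied to $P\cup H$.

For (b), the atoms of $G$ are true in the WFM of $P\cup G$. By (F1), the first assumption makes all atoms outside $M$ false, and the second then makes those of $M\setminus G$ true. If $M$ is a model, both assumptions hold with $G=M$.

For (c), let $H\subseteq M$ be sufficient. By (F2), $M$ is a stable model of $P\cup H$, and hence is its total WFM.

For (d), generated sets are models by (F2). The model $\At(P)$ is sufficient by (b), so a minimal sufficient set exists. Likewise each stable model contains a minimal sufficient set, which generates it by (c). \qed
\end{proof}

We next enlarge Example~\ref{ex:lake} with two blocks of atoms. Both blocks are true in all models, so a cumulative semantics must ignore which of them is given as facts. The number of hypotheses that a model needs, however, depends on which one is given.

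\begin{definition}[Lake programs]\label{def:lake}
For $n\ge4$ put $k=\lfloor n/2\rfloor-2$. Let $X$ be the disjoint union of $\{x_0,\dots,x_3\}$, two sets $B_0,B_1$ of size $k$, and a set $Z$ of size $n-2k-4\in\{0,1\}$. Indices of $x$ are read modulo $4$, and those of $B$ modulo $2$. The program $Q_n$ has, for $i=0,\dots,3$, the rules
\begin{align}
y&\leftarrow x_i,\ x_{i+1},\ B_i,\ \dnot x_{i+3} && (y\in\{x_{i+2}\}\cup B_{i+1})\label{r1}\\
x_i&\leftarrow\dnot x_i,\ \dnot x_j && (j\in\{i+1,i+2\})\label{r2}\\
y&\leftarrow\dnot y && (y\in B_0\cup B_1\cup Z)\label{r3}
\end{align}
We put $G_i=\{x_i,x_{i+1}\}\cup B_i\cup Z$ and $M_i=X\setminus\{x_{i+3}\}$, with indices modulo $4$.
\end{definition}

Thus $Q_n$ has $n$ atoms, and $Q_4$ is the program of Example~\ref{ex:lake}.

\begin{lemma}[Models of the lake programs]\label{lem:lake}
\begin{enumerate}
\item[(a)] Every model of $Q_n$ contained in $X$ is one of $M_0,\dots,M_3,X$.
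\item[(b)] $G_i$ generates $M_i$ in $Q_n$.
\item[(c)] If $M_i$ is a stable model of $Q_n\cup G$, then $G\supseteq G_i$. If $X$ is one, then $G=X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Rules (\ref{r3}) force $B_0\cup B_1\cup Z$ to be true. Rules (\ref{r2}) allow at most one $x_i$ to be false.

(b) We apply Lemma~\ref{lem:basic}(b). The only atom outside $M_i$ is $x_{i+3}$. Its rule of form (\ref{r1}) contains $\dnot x_i$. Its two rules of form (\ref{r2}) contain $\dnot x_i$ and $\dnot x_{i+1}$ respectively. The atoms of $M_i\setminus G_i$ are the heads of the rules (\ref{r1}) with index $i$, whose bodies have the required form.

(c) Rules (\ref{r2}) and (\ref{r3}) support nothing. In $M_i$, only the rules (\ref{r1}) with index $i$ have true bodies, and their heads are outside $G_i$. In $X$, no rule has a true body. By (F2), the atoms of the model that $Q_n$ does not support belong to $G$. \qed
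\end{proof}

\section{The Limits of Minimal Hypotheses}

\subsection{Cumulativity}

\begin{theorem}[Cumulativity forces redundant hypotheses]\label{th:lower}
Let $S$ be a cumulative semantics and $n\ge4$. For some $A\subseteq X\setminus Z$, some model in $S(Q_n\cup A)$ has redundancy at least $\lfloor n/2\rfloor-1$. Hence $\rho_S(n)\ge\lfloor n/2\rfloor-1$.
\end{theorem}
\begin{proof}
Write $c(A)=\Cn_S(Q_n\cup A)$. We first show that, by cumulativity alone, the two conditions
\begin{equation}\label{eq:two}
x_{i+1}\in c(\{x_i\})\qquad\text{and}\qquad c(\{x_i,x_{i+1}\})=M_i
\end{equation}
cannot both hold for every $i$. They would give $c(\{x_i\})=M_i$. Since $x_2\in M_0$ and $x_0\in M_2$, we would then have
\[ M_0=c(\{x_0\})=c(\{x_0,x_2\})=c(\{x_2\})=M_2, \]
which is false.

Suppose now that, for all $A\subseteq X\setminus Z$, all models in $S(Q_n\cup A)$ have redundancy at most $k=\lfloor n/2\rfloor-2$. We derive (\ref{eq:two}). By Lemma~\ref{lem:lake}(a), $B_0\cup B_1\subseteq c(A)$ for every $A$. So cumulativity gives $c(A)=c(A\cup B_0)=c(A\cup B_1)$.

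Take $A=\{x_i\}\cup B_{i+1}$. The only possible model without $x_{i+1}$ is $M_{i+2}$. Let $H$ generate it in $Q_n\cup A$. As $A$ is disjoint from $G_{i+2}$, Lemma~\ref{lem:lake}(c) gives
\[ H\supseteq G_{i+2}=\{x_{i+2},x_{i+3}\}\cup B_i\cup Z. \]
The subset $H'=\{x_{i+3}\}\cup Z$ is sufficient, because $A\cup H'=G_{i+3}$. Since $|H\setminus H'|\ge k+1$, the model $M_{i+2}$ is not in $S(Q_n\cup A)$. Hence $x_{i+1}\in c(A)=c(\{x_i\})$.

Take next $A=\{x_i,x_{i+1}\}\cup B_i$. Now $Z$ is sufficient, because $A\cup Z=G_i$. The possible models containing $A$ are $M_i$, $M_{i+3}$ and $X$. By Lemma~\ref{lem:lake}(c), a set that generates either of the last two in $Q_n\cup A$ contains $\{x_{i+3}\}\cup B_{i+1}\cup Z$. These two models thus have redundancy at least $k+1$. Hence $S(Q_n\cup A)=\{M_i\}$, and $c(\{x_i,x_{i+1}\})=c(A)=M_i$.

This establishes (\ref{eq:two}) for every $i$, a contradiction. \qed
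\end{proof}

\begin{corollary}[Minimal hypotheses exclude Cumulativity]\label{cor:nogo}
No cumulative semantics has all its models generated by minimal, or even weakly minimal, sufficient sets.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:lower} with $n=5$. Here $Z\neq\emptyset$, so by Lemma~\ref{lem:lake} the empty set is not sufficient for $Q_5\cup A$. The weakly minimal sets of this program are therefore minimal, and generate only models of redundancy $0$. \qed
\end{proof}

A set that is minimal among the sufficient sets of assumable atoms is minimal outright, since all its subsets consist of assumable atoms. The corollary therefore covers every possible redefinition of $\Hyps(P)$, followed by every way of discarding models that leaves at least one.

For even $n$, the bound of Theorem~\ref{th:lower} is exact. The semantics that shows this is intended only as a witness.

\begin{theorem}[A matching cumulative semantics]\label{th:upper}
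There is a cumulative and conservative semantics $S$ with $\rho_S(n)\le\lceil n/2\rceil-1$ for all $n\ge1$.
\end{theorem}
\begin{proof}
Put $S(\emptyset)=\{\emptyset\}$. Let $P$ be a non-empty program, $F$ its set of facts and $P^\circ$ the set of its other rules. Write $W=\At(P)$, $n=|W|$ and $t=\lceil n/2\rceil-1$.

Call a model $M\subsetneq W$ of $P^\circ$ \emph{light} if some set of at most $t$ atoms generates it in $P^\circ$, and \emph{heavy} otherwise. The model $W$ is neither. For models $M,N\subseteq W$ of $P^\circ$, put $M\prec N$ iff
\begin{itemize}
\item $M\ne W$ and $N=W$, or
\item $M$ is light, $N$ is heavy, and some subset of $N$ generates $M$ in $P^\circ$.
\end{itemize}
This relation is irreflexive. It is also transitive, because $M\prec N\prec N'$ forces $M\neq W$ and $N'=W$. Let $S(P)$ be the set of $\prec$-minimal elements among those models that contain $F$, that is, among the models of $P$. This set is non-empty.

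\emph{Cumulativity.} Adding $B\subseteq\Cn_S(P)$ changes neither $W$ nor $P^\circ$, so it does not change $\prec$. Every $\prec$-minimal model of $P$ contains $B$ and stays minimal. Every other model of $P$ lies above one of these, and so does not become minimal. Hence $S(P\cup B)=S(P)$.

For the remaining claims note that, by Lemma~\ref{lem:basic}(a), a set that generates $M\supseteq F$ in $P^\circ$ also generates $M$ in $P$.

\emph{Stable models.} Let $N$ be a stable model of $P$, and suppose $M\prec N$ with $M\supseteq F$. The first clause cannot apply, as $N$ is a minimal model. Under the second, a subset of $N$ generates $M\ne N$ in $P$, contrary to Lemma~\ref{lem:basic}(c). So $N\in S(P)$.

\emph{Redundancy.} Let $N\in S(P)$. If $N=W$, then $N$ is the only model of $P$ within $W$, and $\red_P(N)=0$. If $N$ is light, then $\red_P(N)\le t$.

Let $N$ be heavy. The set $N\setminus F$ generates $N$ in $P$. Choose an inclusion-minimal $H\subseteq N\setminus F$ that does so, and suppose that $H'\subsetneq H$ is sufficient for $P$. Then $H'\cup F\subseteq N$ generates in $P^\circ$ a model $M\ne N$ with $M\supseteq F$. If $M$ were $W$, Lemma~\ref{lem:basic}(a) would make $N$ generate $W$, whereas $N$ generates itself. If $M$ were light, we would have $M\prec N$. So $M$ is heavy, and $|H'\cup F|\ge t+1$. Therefore
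\[ |H\setminus H'|\le|N|-|H'\cup F|\le(n-1)-(t+1)\le t, \]
and $\red_P(N)\le t$. \qed
\end{proof}

\subsection{Relevance}

Relevance and cumulativity are compatible. The semantics that accepts every model has both, since a model of $P_Y$ within a closed set $Y$ extends to $P$ by making all other atoms true. In the worst case, no semantics with both properties is appreciably closer to minimal hypotheses than this one.

\begin{theorem}[With Relevance, almost all atoms are redundant hypotheses]\label{th:rel}
If $S$ is a cumulative and relevant semantics, then $\rho_S(n)\ge n-3$ for all $n\ge4$.
\end{theorem}
\begin{proof}
We use $Q_4$, so $X=\{x_0,\dots,x_3\}$ and $c(A)=\Cn_S(Q_4\cup A)$. As shown in the proof of Theorem~\ref{th:lower}, one of the conditions (\ref{eq:two}) fails for some $i$. Let $E$ be a set of $n-4$ new atoms. In each case we form a program $R$ from some $Q_4\cup A$ by adding rules with heads in $E$. The relevant part of each $x_j$ is unchanged, so $\Cn_S(R)\cap X=c(A)$. We apply (F4) to the layering $X,E$.

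\emph{Case 1: $x_{i+1}\notin c(\{x_i\})$.} Let
\[ R=Q_4\cup\{x_i\}\cup\{\,e\leftarrow\dnot e,\ \dnot x_{i+1} : e\in E\,\}. \]
Some $M\in S(R)$ omits $x_{i+1}$, and so $M=M_{i+2}\cup E$. Let $H$ generate $M$ in $R$. The new rules support nothing, so $E\subseteq H$. By (F4) and Lemma~\ref{lem:lake}(c), also $x_{i+2},x_{i+3}\in H$. But $\{x_{i+3}\}$ is sufficient for $R$: it yields $M_{i+3}$ on $X$, and $x_{i+1}\in M_{i+3}$ deletes all the new rules. Hence $\red_R(M)\ge|E|+1$.

\emph{Case 2: $c(\{x_i,x_{i+1}\})\ne M_i$.} Let
\[ R=Q_4\cup\{x_i,x_{i+1}\}\cup\{\,e\leftarrow\dnot e,\ x_{i+3} : e\in E\,\}. \]
Some $M\in S(R)$ has $M\cap X\ne M_i$, so $M\cap X$ is $M_{i+3}$ or $X$. Then $M$ contains $x_{i+3}$, and hence $E$. As in Case~1, every set that generates $M$ contains $E\cup\{x_{i+3}\}$. But $\emptyset$ is sufficient for $R$: it yields $M_i$ on $X$, and $x_{i+3}\notin M_i$ deletes all the new rules. Again $\red_R(M)\ge|E|+1=n-3$. \qed
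\end{proof}

\subsection{Choosing Hypotheses among Default Negated Atoms}

We return to minimal hypotheses, and ask whether some weakening of cumulativity survives. For MH, the models obtained from different sets of facts can be prescribed independently of one another, up to auxiliary atoms.

\begin{theorem}[MH realizes every response to added facts]\label{th:univ}
Let $V$ be a finite set of atoms. For each $A\subseteq V$, let $\mathcal F(A)$ be a non-empty family of sets $Y$ with $A\subseteq Y\subseteq V$. There is a program $P$, over $V$ and auxiliary atoms, such that for all $A\subseteq V$,
\[ \{\,M\cap V : M\in\MH(P\cup A)\,\}=\mathcal F(A). \]
Moreover, $\Hyps(P\cup A)$ is the set of all atoms that occur default negated in $P$, and $P\cup A$ has no stable model.
\end{theorem}
\begin{proof}
The construction expands a loop of length three, like the vacation program of \cite{PP}, into three blocks of atoms. A code placed in one block selects a response and fills the next block. A full block contains every code, so it never has to be assumed.

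Let $T$ be the set of pairs $t=(A_t,Y_t)$ with $A_t\subseteq V$ and $Y_t\in\mathcal F(A_t)$. For $i$ modulo $3$, take a block $N_i=\{u^i_t:t\in T\}$ of new atoms, and put $N=N_0\cup N_1\cup N_2$. The \emph{code} of $t$ in block $i$ is
\[ K^i_t=\{u^i_t\}\cup\{\,u^i_s : A_s\supsetneq A_t\,\}. \]
For $s\ne t$ we have
\begin{equation}\label{eq:code}
K^i_s\subseteq K^i_t\iff A_s\supsetneq A_t .
\end{equation}
In particular, distinct pairs have distinct codes. The program $P$ has, for all $i$ and $t$, the rules
\begin{align}
y&\leftarrow A_t,\ K^i_t,\ \dnot(N_i\setminus K^i_t),\ \dnot N_{i+2} && (y\in N_{i+1}\cup(Y_t\setminus A_t))\label{u1}\\
v&\leftarrow\dnot N && (v\in N)\label{u2}\\
v&\leftarrow u,\ \dnot v,\ \dnot N_{i+2} && (u\in N_i,\ v\in N_{i+1})\label{u3}\\
v&\leftarrow w_0,\ w_1,\ w_2,\ \dnot v && (w_j\in N_j,\ v\in N)\label{u4}
\end{align}
Its default negated atoms are exactly those of $N$. Fix $A\subseteq V$.

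\emph{Step 1: if $A_t=A$, then $K^i_t$ generates $M=Y_t\cup K^i_t\cup N_{i+1}$ in $P\cup A$.}
We apply Lemma~\ref{lem:basic}(b) to $P$ with $G=A\cup K^i_t$. The rules (\ref{u1}) for $(t,i)$ provide the atoms of $M\setminus G$. These rules, and the rules (\ref{u3}) with index $i$, have their heads in $M$. The other rules meet the first assumption of the lemma:
\begin{itemize}
\item A rule (\ref{u1}) for $(s,i)$ with $s\ne t$ has a positive atom in $K^i_s\setminus K^i_t$, which is outside $M$, or a negated atom in $K^i_t\setminus K^i_s$, which is in $G$.
\item Rules (\ref{u2}), and rules (\ref{u1}) and (\ref{u3}) with index $i+1$, negate all of $N_i$, which meets $G$.
\item Rules (\ref{u4}), and rules (\ref{u1}) and (\ref{u3}) with index $i+2$, have a positive atom in $N_{i+2}$, which is outside $M$.
\end{itemize}

\emph{Step 2: if $H\subseteq N$ and $P\cup A\cup H$ has a stable model $M$, then $H$ contains a code $K^i_t$ with $A_t=A$.}
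Pairs with $A_t=A$ exist, since $\mathcal F(A)\neq\emptyset$. We first show that $M$ contains a whole block. By (\ref{u2}) it meets some block. If it meets all three, (\ref{u4}) gives $N\subseteq M$. Otherwise, for some $i$ it meets $N_i$ and misses $N_{i+2}$, and (\ref{u3}) gives $N_{i+1}\subseteq M$.

Rules (\ref{u2})--(\ref{u4}) support nothing. If no rule (\ref{u1}) has a body true in $M$, then $H=M\cap N$. So $H$ contains a whole block, and every code in that block.

Otherwise, the common body of the rules (\ref{u1}) for some $(s,i)$ is true in $M$. Then $M\cap N_i=K^i_s$, $N_{i+1}\subseteq M$ and $M\cap N_{i+2}=\emptyset$. These conditions determine $(s,i)$, so $P$ supports only the atoms of $N_{i+1}\cup(Y_s\setminus A_s)$. The atoms of $A_s\cup K^i_s$ are in $M$ and must therefore be facts. That is, $A_s\subseteq A$ and $K^i_s\subseteq H$. If $A_s=A$ we are done. If not, (\ref{eq:code}) gives $K^i_t\subseteq K^i_s$ for every $t$ with $A_t=A$.

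\emph{Step 3: $\Hyps(P\cup A)=N$.}
Two conditions hold throughout the computation of the layered remainder: all rules (\ref{u2}) are present, and every rule with head in $N$ has a negative literal. While they hold, each atom of $N$ heads a rule and is not a fact, so neither positive nor layered negative reduction applies. The other transformations preserve both conditions. So all of $N$ stays default negated.

By (\ref{eq:code}), the codes $K^i_t$ with $A_t=A$ are pairwise incomparable. By Steps 1 and 2 they are exactly the minimal sufficient subsets of $N$. Step 2 with $H=\emptyset$ shows that $P\cup A$ has no stable model, so weak minimality coincides with minimality. By Steps 1 and 3, the MH models restricted to $V$ are the sets $Y_t$ with $A_t=A$. \qed
\end{proof}

When each $\mathcal F(A)$ is a singleton, discarding models can change nothing on $V$.

\begin{corollary}[Default negated hypotheses exclude both halves of Cumulativity]\label{cor:neg}
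Let $S$ be a semantics such that every model in every $S(P)$ is generated by a weakly minimal sufficient set of atoms that occur default negated in $P$. Let $V$ be finite, and let $f:2^V\to2^V$ satisfy $A\subseteq f(A)$ for all $A$. Then some program $P$ has
\[ \Cn_S(P\cup A)\cap V=f(A)\qquad\text{for all }A\subseteq V. \]
In particular, $S$ satisfies neither Cut nor Cautious Monotony.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:univ} with $\mathcal F(A)=\{f(A)\}$. All default negated atoms are in $\Hyps(P\cup A)$, so $\emptyset\ne S(P\cup A)\subseteq\MH(P\cup A)$. This gives the equation. For the last claim, take $V=\{a,b,d\}$ with $f(\emptyset)=\{a,b\}$ and $f(\{a\})=\{a,d\}$. Storing the consequence $a$ loses $b$ and gains $d$. \qed
\end{proof}

\subsection{Choosing Hypotheses among All Atoms}

The construction above relies on the atoms of $V$ not being assumable. Once every atom is assumable, a stored consequence can be treated as one more hypothesis. This restores Cautious Monotony. To obtain Cut instead, we store consequences until no new ones appear.

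\begin{definition}[Iterated MH models]
For a program $P$, let $D_0=\emptyset$ and $D_{j+1}=\bigcap\MHa(P\cup D_j)$. This sequence increases within $\At(P)$. Let $D(P)$ be its limit, and put $\MHi(P)=\MHa(P\cup D(P))$.
\end{definition}

Note that $\bigcap\MHi(P)=D(P)$. For a semantics $S$ we consider two conditions, each required for all $P$ and all $B\subseteq\Cn_S(P)$:
\[ (\downarrow)\quad S(P\cup B)\subseteq S(P), \qquad\qquad (\uparrow)\quad S(P)\subseteq S(P\cup B). \]
Taking intersections shows that $(\downarrow)$ implies Cautious Monotony and $(\uparrow)$ implies Cut.

\begin{lemma}[Each half of Cumulativity is attainable]\label{lem:halves}
$\MHa$ satisfies $(\downarrow)$. $\MHi$ is a conservative semantics that satisfies $(\uparrow)$, and $\MHi(P)\subseteq\MHa(P)$ for all $P$.
\end{lemma}
\begin{proof}
Fix $P$. Call $G$ \emph{minimal over $A$} if it is minimal among the supersets of $A$ that are sufficient for $P$. Then $\MHa(P\cup A)$ consists of the models generated in $P$ by sets minimal over $A$.

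Let $B\subseteq\bigcap\MHa(P)$, and let $G$ be minimal over $B$. Choose $G'\subseteq G$ minimal over $\emptyset$, and let it generate $M'$. Then $B\subseteq M'$, so $G'\cup B$ also generates $M'$ by Lemma~\ref{lem:basic}(a). Minimality of $G$ gives $G=G'\cup B$. So $G$ generates $M'\in\MHa(P)$, which proves $(\downarrow)$.

Now write $D=D(P)$. The main step is the inclusion
\begin{equation}\label{eq:key}
\MHa(P\cup D)\subseteq\MHa(P\cup B)\qquad\text{for every }B\subseteq D,
\end{equation}
where $B$ need not be one of the stages $D_j$. Let $G$ be minimal over $D$, and let it generate $M$. We show by downward induction on $j$ that every sufficient $G'$ with $D_j\subseteq G'\subseteq G$ generates $M$.

When $D_j=D$, this is the minimality of $G$. Assume the claim for $j+1$, and take a sufficient $G'$ with $D_j\subseteq G'\subseteq G$. Choose $G''\subseteq G'$ minimal over $D_j$, and let it generate $M''$. By the definition of $D_{j+1}$ we have $D_{j+1}\subseteq M''$, so $G''\cup D_{j+1}$ also generates $M''$. This set lies between $D_{j+1}$ and $G$, whence $M''=M$. As $G''\subseteq G'\subseteq G\subseteq M$, the set $G'$ generates $M$.

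For $j=0$ we obtain that every sufficient subset of $G$ generates $M$. Since $B\subseteq G$, one such subset is minimal over $B$. This proves (\ref{eq:key}). The case $B=\emptyset$ gives $\MHi(P)\subseteq\MHa(P)$.

To prove $(\uparrow)$, let $B\subseteq D$, and let $E_0,E_1,\dots$ be the stages for $P\cup B$, with limit $E$. If $E_j\subseteq D$, then (\ref{eq:key}) applied to $B\cup E_j$ gives $E_{j+1}\subseteq\bigcap\MHa(P\cup D)=D$. Hence $E\subseteq D$. One more application of (\ref{eq:key}) gives
\[ \MHi(P)=\MHa(P\cup D)\subseteq\MHa(P\cup B\cup E)=\MHi(P\cup B). \]

Finally, a stable model of $P\cup D_j$ is in $\MHa(P\cup D_j)$ by Lemma~\ref{lem:basic}(d). It therefore contains $D_{j+1}$, and is a stable model of $P\cup D_{j+1}$. By induction, every stable model of $P$ is in $\MHi(P)$. \qed
\end{proof}

Relevance is obtained by applying these semantics to one component at a time.

\begin{definition}[Layered version of a semantics]
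For a semantics $S$, let $S^\ell(P)$ be the set of all $M\subseteq\At(P)$ such that $M\cap L\in S(P[L,M])$ for every strongly connected component $L$ of $P$.
\end{definition}

\begin{theorem}[Two repairs of MH]\label{th:halves}
$\MHa^\ell$ and $\MHi^\ell$ are relevant and conservative semantics, and all their models are generated by minimal sufficient sets. The first satisfies Cautious Monotony. The second satisfies Cut.
\end{theorem}
\begin{proof}
Let $S$ be $\MHa$ or $\MHi$, and list the components of $P$ as a layering $L_1,\dots,L_m$. The program $P[L_j,M]$ depends only on the part of $M$ in earlier components. So the members of $S^\ell(P)$ are obtained by choosing $M\cap L_j\in S(P[L_j,M])$ for $j=1,\dots,m$ in turn. As $S$ is never empty,
\begin{quote}
$(*)$ every initial sequence of such choices extends to a member of $S^\ell(P)$.
\end{quote}
Each member satisfies the rules of every component, so $S^\ell$ is a semantics. It is conservative by (F4), because $S$ is.

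\emph{Relevance.} An atom that heads no rule is a component with the empty program, so it is false in every member of $S^\ell(P)$. For a closed set $Y$, list the components inside $Y$ first. Then $(*)$ gives $\{M\cap Y:M\in S^\ell(P)\}=S^\ell(P_Y)$. Relevance follows by taking the least closed set that contains the given atom.

\emph{Minimality.} Let $M\in S^\ell(P)$. By Lemma~\ref{lem:halves}, each $M\cap L_j$ is generated in $P[L_j,M]$ by a minimal sufficient set $H_j\subseteq L_j$. By (F4), $H=\bigcup_jH_j$ generates $M$ in $P$. Suppose that $H'\subsetneq H$ generates some $M'$, and let $j$ be least with $H'\cap L_j\ne H_j$. By (F4) and induction, $M'$ agrees with $M$ on the earlier components. By (F4) again, $H'\cap L_j$ is sufficient for $P[L_j,M']=P[L_j,M]$. This contradicts the minimality of $H_j$.

\emph{Cut and Cautious Monotony.} Let $B\subseteq\Cn_{S^\ell}(P)$. The program $P\cup B$ has the same components as $P$, and
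\[ (P\cup B)[L_j,M]=P[L_j,M]\cup(B\cap L_j). \]
Whenever the first $j-1$ choices in $M$ are legitimate for $P$, $(*)$ implies
\begin{equation}\label{eq:local}
B\cap L_j\subseteq\Cn_S(P[L_j,M]).
\end{equation}
Let $S=\MHi$ and $M\in S^\ell(P)$. By (\ref{eq:local}) and $(\uparrow)$, each choice in $M$ is legitimate for $P\cup B$. So $S^\ell$ satisfies $(\uparrow)$.

Let $S=\MHa$ and $M\in S^\ell(P\cup B)$. If the first $j-1$ choices in $M$ are legitimate for $P$, then so is the $j$-th, by (\ref{eq:local}) and $(\downarrow)$. By induction $M\in S^\ell(P)$, so $S^\ell$ satisfies $(\downarrow)$. \qed
\end{proof}

Although all atoms are assumable, neither repair makes an atom true that heads no rule. On a stratified program each $P[L,M]$ is definite and needs no hypotheses, so both repairs return only the perfect model. Theorem~\ref{th:halves} is best possible in two respects. Its two semantics cannot be replaced by a single one, by Corollary~\ref{cor:nogo}. Neither can be replaced by one that assumes only default negated atoms, by Corollary~\ref{cor:neg}.

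\subsection{Comparisons}

The closest earlier work is that of Abrantes and Pereira \cite{AP}, to whom the failure of Cut and of relevance for MH is due. They define a family $\mathit{ASM}^h$ of conservative extensions of the Stable Models semantics that use minimal sets of default negated hypotheses. They prove implications among the formal properties of its members, and test particular members by counterexamples. A counterexample to one semantics leaves open that a different set of assumable atoms, or a filter on the models, would succeed. Corollary~\ref{cor:neg} decides this for the whole family: every member of $\mathit{ASM}^h$ with guaranteed model existence fails both Cut and Cautious Monotony. Theorems~\ref{th:lower} and~\ref{th:rel} go beyond the family, as they make no assumption about how models are obtained.

A second formulation of MH in \cite{PP} asks that $M$ be a stable model of $P\cup H$, in the manner of generalized stable models \cite{KM}. Theorems~\ref{th:lower}, \ref{th:rel} and~\ref{th:univ} and both corollaries remain true if ``generates'' is read in this way. Their proofs use only stability to show what a set of hypotheses must contain, and each sufficient set they exhibit yields a total WFM.

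Our counterexamples contain odd loops over negation, and they have to. Finite programs without such loops are order-consistent. They have stable models, and Turner \cite{Turner} proved that the Stable Models semantics is cumulative on them. The obstruction thus lies among the programs for which MH was introduced.

Three devices in the positive results are borrowed. That minimizing along a fixed partial order gives cumulativity is the standard argument for preferential models \cite{KLM}. Theorem~\ref{th:upper} contributes the order and the bound. Iterating a semantics on its own consequences is used, with minimal models, in the semantics \emph{Blue} of \cite{AP}. The new point in Lemma~\ref{lem:halves} is inclusion (\ref{eq:key}). Evaluation by components comes from splitting \cite{LT}, and is used similarly in argumentation \cite{BGG} and for semi-equilibrium models \cite{AEFLM}.

\section{Conclusions and Future Work}

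On finite ground programs, a 2-valued semantics with guaranteed model existence cannot have both minimal hypotheses and cumulativity. If cumulativity is kept, the least possible worst-case redundancy on $n$ atoms is $n/2-1$ for even $n\ge4$. If relevance is kept as well, it is at least $n-3$. If minimality is kept, one must choose between Cut and Cautious Monotony, and either choice requires hypotheses that do not occur default negated. Where consequences are to be stored as lemmas, $\MHi^\ell$ guarantees that doing so is sound.

For odd $n$, Theorems~\ref{th:lower} and~\ref{th:upper} leave a gap of one. We have not determined the complexity of reasoning with the two repairs, nor extended them to infinite programs. Our counterexamples use positive body atoms, and it remains to be seen whether the same bounds hold for the purely negative programs that represent argumentation frameworks.

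\end{document}
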